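\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\MWB}{MWB}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\word}{word}
\DeclareMathOperator{\name}{name}
\DeclareMathOperator{\own}{own}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Strong Forbidden Sets Can Require Nearly Linear Size]{Strong Forbidden Sets for the Matroid Secretary Problem Can Require Size Nearly Linear in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

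\begin{abstract}
An algorithm for the Matroid Secretary Problem has Strong Forbidden Sets of size $k$ if it must accept an element that enters the current optimum after the sampling phase whenever $k$ designated earlier elements were all sampled. Size $1$ is enough for uniform matroids, and Park showed that it is not enough for graphic matroids. Size $r$ is trivially enough in rank $r$. We show that the trivial bound is optimal up to a logarithmic factor. For every $r \geq 2$ we construct a matroid of rank $r$, representable over the rationals, that requires size at least $r/(\log_2 r + 2)$, although it has ordinary Forbidden Sets of size at most $\log_2 r + 3$. The lower bound also holds when positions in the optimum may be forbidden along with elements, and for this larger class of algorithms the worst-case size is $(1+o(1))\,r/\log_2 r$. For graphs on $n$ vertices we give Strong Forbidden Sets of size $O(\sqrt{n})$, and we prove Park's conjecture that ordinary Forbidden Sets of size $1$ do not always exist.
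\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Many secretary algorithms are analyzed by naming a few elements whose late arrival could prevent a good element from being accepted. This paper asks how many elements must be named. We first recall the problem and the method.

\subsection{Matroid Secretary Problem}
In the Classical Secretary Problem, weighted elements arrive in random order, and one of them may be accepted, irrevocably, at the moment it arrives. Dynkin's algorithm \cite{Dynkin} rejects an initial sample and then takes the first element that beats all earlier ones. It obtains the heaviest element with probability about $1/e$. In the Matroid Secretary Problem (MSP) of Babaioff, Immorlica and Kleinberg \cite{BIK}, any independent set of a matroid may be accepted.

Singla \cite{Singla} recently showed that on every matroid each optimal element can be accepted with probability at least $1/4$, and Huang \cite{Huang} reached $1/e$; see the merged paper \cite{ABHHMS}. It remains of interest to know how far the older and simpler methods reach. Barriers are known for greedy algorithms \cite{BBSW} and for reductions to partition matroids \cite{AKKO, BBSW}.

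\subsection{The Forbidden Sets Method}
Soto, Turkieltaub and Verdugo \cite{STV} introduced algorithms with \emph{Forbidden Sets} of size $k$. With a suitable sample, such an algorithm accepts each optimal element with probability at least $1/e$ if $k = 1$, and at least $k^{-k/(k-1)}$ if $k \geq 2$. They obtained sizes $1$, $2$ and $3$ for transversal, graphic and laminar matroids.

In their definition, an arriving element forbids a separate set for each earlier moment. Park \cite{Park} singled out \emph{Strong} Forbidden Sets, where one set serves for all moments. The algorithm then only has to check that $k$ specific elements are samples. The model case is the Virtual Algorithm \cite{BIKK} for uniform matroids, which checks the one element that the new arrival pushes out of the optimum.

Park proved that a triangle with doubled edges has no Strong Forbidden Sets of size $1$. This is the closest earlier result to ours. He conjectured that graphic matroids always have Strong Forbidden Sets of size $2$, and that they do not always have ordinary Forbidden Sets of size $1$.

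\subsection{Overview of the Paper}
Logarithms are in base $2$. Sections \ref{sec:prelim} and \ref{sec:frameworks} give the definitions and recast the question as a game. They also introduce \emph{Mixed} Forbidden Sets, which lie between the strong and the ordinary kind. Section \ref{sec:results} proves the following.
\begin{enumerate}
\item For every $r \geq 2$, some matroid of rank $r$ requires Strong, and even Mixed, Forbidden Sets of size at least $r/(\log r + 2)$ (Theorem \ref{thm:main}). This is our main result. Strong Forbidden Sets of size $r$ always exist. Our matroid has exponentially many elements.
\item The same matroid has ordinary Forbidden Sets of size at most $\log r + 3$, so the strong and ordinary notions are exponentially far apart (Proposition \ref{prop:separation}).
\item Binary matroids of rank $r$ can require Strong Forbidden Sets of size $\Omega(r/\log^6 r)$ (Theorem \ref{thm:binary}).
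\item Every matroid of rank $r$ has Mixed Forbidden Sets of size $(1+o(1))\,r/\log r$. For this class, the main result is therefore sharp, including its constant (Theorem \ref{thm:tight}).
\item Graphs on $n$ vertices have Strong Forbidden Sets of size $O(\sqrt n)$, so the main result cannot extend to graphic matroids (Theorem \ref{thm:graphic}). Park's conjecture about size $1$ is true (Theorem \ref{thm:one}).
\end{enumerate}
These theorems do not decide Park's conjecture about size $2$.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\M$ is a matroid of rank $r$ on a finite universe $\U$, whose elements have distinct positive weights $v(u)$. We write $Y + u$ and $Y - u$ for adding and removing one element, and $[r] = \{1, \dots, r\}$.

\begin{definition}
For $Y \subseteq \U$, let $\MWB(Y)$ be the max-weight basis of $Y$. If $u$ is the $i$-th heaviest element of $\MWB(Y)$, its \emph{position} is $\pos(Y, u) = i$.
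\end{definition}

The next lemma collects standard consequences of the greedy algorithm.

\begin{lemma}\label{lem:greedy}
Let $u \in Y$, and let $H$ be the set of elements of $Y$ heavier than $u$.
\begin{enumerate}
\item $u \in \MWB(Y)$ if and only if $H$ does not span $u$. In that case $\pos(Y, u) = \rank(H) + 1$.
\item $\MWB(Y) \cap H = \MWB(H)$.
\item If $\MWB(Y) \subseteq X \subseteq Y$, then $\MWB(X) = \MWB(Y)$.
\end{enumerate}
\end{lemma}

The \emph{truncation} of a matroid to rank $r$ keeps the independent sets with at most $r$ elements. It does not change the span of a set of fewer than $r$ elements. A truncation of a matroid of rational vectors is again representable over $\mathbb{Q}$, by a generic linear map to $\mathbb{Q}^r$.

\section{Frameworks for MSP}\label{sec:frameworks}
We now fix the arrival model, define the three classes of algorithms, and describe the game used in most of our proofs.

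\subsection{Arrival Setting}
Each element arrives at an independent uniform time in $[0, 1]$. An algorithm fixes $p \in (0, 1)$ and rejects the set $S$ of \emph{samples}, the elements arriving before time $p$. Its accepted set must always be independent. Every choice of $S$, together with every order of $\U \setminus S$, has positive probability.

Let $Y_u$ consist of $u$ and all elements that arrive before it. We call $u$ \emph{improving} if $u \in \MWB(Y_u)$.

\subsection{Three Kinds of Forbidden Sets}
In the following definitions, $(Y, u)$ ranges over the pairs with $Y \subseteq \U$ and $u \in \MWB(Y)$.

\begin{definition}[From \cite{STV}]
An algorithm has (ordinary) \emph{Forbidden Sets} of size $k$ if there are sets $\F(X, Y, u) \subseteq X$ of size at most $k$, for $X \subseteq Y - u$, with this property. An improving $u \notin S$ is accepted whenever no non-sample $y$ arriving before $u$ lies in $\F(Y_y, Y_u, u)$.
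\end{definition}

\begin{definition}[From \cite{Park}]
An algorithm has \emph{Strong Forbidden Sets} of size $k$ if there are sets $\F(Y, u) \subseteq Y - u$ of size at most $k$ such that an improving $u \notin S$ is accepted whenever $\F(Y_u, u) \subseteq S$.
\end{definition}

Dynkin's test can be phrased in two ways: the previous best element is a sample, or nothing has taken the first position since the sample. Strong Forbidden Sets generalize the first phrasing. Our next definition allows both. Positions are a special case of the labels used in \cite{BLSV}.

\begin{definition}
A \emph{rule} of size $k$ assigns to each pair $(Y, u)$ sets $\F(Y, u) \subseteq Y - u$ and $\J(Y, u) \subseteq [r]$ with $|\F(Y, u)| + |\J(Y, u)| \leq k$. An algorithm \emph{obeys} the rule if it accepts an improving $u \notin S$ whenever
\begin{itemize}
\item $\F(Y_u, u) \subseteq S$, and
\item no improving non-sample $y$ arriving before $u$ has $\pos(Y_y, y) \in \J(Y_u, u)$.
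\end{itemize}
Such an algorithm has \emph{Mixed Forbidden Sets} of size $k$.
\end{definition}

Strong Forbidden Sets are the case $\J = \emptyset$. Mixed Forbidden Sets give ordinary ones of the same size: take $\F(Y, u) \cap X$ together with the elements of $\MWB(X)$ whose positions lie in $\J(Y, u)$. In all our lower bounds, the forbidden sets may depend on the entire matroid and on all weights.

\subsection{The Removal Game}
As in \cite{STV}, we read the arrivals backwards. The resulting game resembles the Maker--Breaker circuit game of Bednarska and Pikhurko \cite{BP}, with a rule in the role of Breaker. Here only elements of the current optimum can be claimed, and the rule is not told what was claimed earlier.

\begin{definition}
Fix a rule. A state of the \emph{Removal Game} is a triple $(Y, P, Q)$, initially $(\U, \emptyset, \emptyset)$. An element $y \in Y$ is \emph{blocked} if $y \in P$, or if $y \in \MWB(Y)$ and $\pos(Y, y) \in Q$. Otherwise it is \emph{free}.

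In each move, an adversary removes a free element $y$ from $Y$. If $y \in \MWB(Y)$, the adversary may also \emph{claim} $y$. This adds $\F(Y, y)$ to $P$ and $\J(Y, y)$ to $Q$, where $Y$ is the set just before the removal.
\end{definition}

Note that $P \subseteq Y$ at all times.

\begin{lemma}\label{lem:game}
Some algorithm obeys a given rule if and only if the claimed set is independent in every play.
\end{lemma}
\begin{proof}
Given a play, let $S$ be the final set $Y$, and let the removed elements arrive in the reverse order of their removal. Then $Y_y$ is the set from which $y$ was removed. Suppose $u$ was claimed. The non-samples arriving before $u$ were removed after $u$, and each was free when removed. Hence $u$ meets both conditions for acceptance. An algorithm obeying the rule thus accepts all claimed elements, so they are independent.

Conversely, consider the procedure that accepts only when the rule forces it to. Given an execution, remove the non-samples in reverse order and claim the accepted ones. The two conditions for acceptance say that every removed element is free. So this is a play, and the accepted set is independent.
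\end{proof}

\begin{proposition}\label{prop:trivial}
Every matroid of rank $r$ has an algorithm with Strong Forbidden Sets of size $r$.
\end{proposition}
\begin{proof}
Take $\F(Y, u) = \MWB(Y - u)$. After the first claim, $\MWB(Y)$ lies in $P$ and never changes, by Lemma \ref{lem:greedy}. So there is no second claim.
\end{proof}

The following lemma lets the adversary get around forbidden positions.

\begin{lemma}\label{lem:room}
Suppose $|P| + |Q| < r$. Let $u \in Y \setminus P$, and let $H$ be the set of elements of $Y$ heavier than $u$. Assume that $\rank(H) = r$, and that no set of fewer than $r$ elements of $H$ spans $u$. Then the adversary can remove elements of $H$, without claiming them, until $u$ can be claimed.
\end{lemma}
\begin{proof}
Let $\rho$ be the current rank of $H$. It starts at $r$ and drops by at most one per removal. Whenever $\rho < r$, the element $u$ lies in $\MWB(Y)$ at position $\rho + 1$. So if $u$ has not yet become available to claim, then $Q \supseteq \{\rho + 1, \dots, r\}$.

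In that case consider the $\rho$ elements of $\MWB(H)$, which occupy positions $1, \dots, \rho$. At most $|P| + |Q| - (r - \rho) < \rho$ of them are blocked, so one can be removed. Since $H$ is finite, $u$ eventually becomes available.
\end{proof}

\section{Results}\label{sec:results}
\subsection{A Matroid That Needs Large Strong Forbidden Sets}\label{sec:main}
Fix $r \geq 2$, and put
\[
L = \lfloor \log r \rfloor + 2, \qquad d = r^{L+1}\, 2^{(2L+1)r}.
\]
Note that $2^{L-1} \geq r + 1$.

\begin{definition}
Take pairwise disjoint sets $N_1, \dots, N_L$ of \emph{names}, with $|N_j| = d^{L-j} - 1 + r$, and $D_1, \dots, D_{L+1}$ of \emph{dummies}, with $|D_j| = r$. Let $D = \bigcup_j D_j$. A \emph{tuple} is a member of $N_1 \times \dots \times N_L$.

Represent the names and dummies by distinct standard unit vectors over $\mathbb{Q}$, and each tuple by the sum of its $L$ entries. The \emph{Tuple Matroid} $\M_r$ is the matroid of all these vectors, truncated to rank $r$. Its weights decrease along the list
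\[
D_1,\ N_1,\ D_2,\ N_2,\ \dots,\ D_L,\ N_L,\ D_{L+1},\ \text{tuples},
\]
and are ordered arbitrarily within each group.
\end{definition}

For the rest of this subsection, fix a rule of size $k$ on $\M_r$ with $kL < r$. The adversary will claim names $u_1, \dots, u_L$ in $L$ stages, and then the tuple $e = (u_1, \dots, u_L)$, which is their sum.

The rule could stop this by placing in $P$ a tuple that the adversary needs to remove, or a set that spans $e$. To prevent both, we arrange the tuples along a tree. Its large degree hides the important tuples among decoys, and its depth makes every set that spans $e$ large.

\subsubsection{The Tree of Decoys}
Consider the complete $d$-ary tree with leaves at level $1$ and root at level $L$. The children of each node are ordered. The \emph{spine} is the path $s_L, \dots, s_1$, where $s_L$ is the root and $s_{j-1}$ is the first child of $s_j$.

A \emph{layout} gives the $d^{L-j} - 1$ nodes of level $j$ outside the spine distinct names from $N_j$, for each $j$. It also lists the remaining $r$ names as $B_j = \{b_{j,1}, \dots, b_{j,r}\}$. Let $B = \bigcup_j B_j$.

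At \emph{stage} $j \in [L]$, names $u_1 \in B_1, \dots, u_j \in B_j$ have been chosen and given to $s_1, \dots, s_j$. The other members of $B$ are \emph{spare}. Only $s_{j+1}, \dots, s_L$ are unnamed, so all descendants of a named node are named. A named node without a named parent is \emph{exposed}. Thus the exposed nodes are $s_j$ and the non-first children of $s_{j+1}, \dots, s_L$.

For a named node $w$ at level $h$, follow first children from $w$ down to a leaf. Let $\word(w) \in N_1 \times \dots \times N_h$ list the names on this path, from the leaf up to $w$.

\begin{definition}
The \emph{prefixes} at stage $j$ are the sequences
\begin{enumerate}
\item[(a)] $(\name(\ell))$, for every leaf $\ell$;
\item[(b)] $(\word(c), \name(w))$, for every named node $w$ and every non-first child $c$ of $w$;
\item[(c)] $\word(w)$, for every exposed node $w$.
\end{enumerate}
Let $T_j$ be the set of tuples that consist of a prefix followed by zero or more spare names. A tuple is \emph{critical} at stage $j$ if it begins with $\word(w)$ for an exposed node $w$ that is not a leaf. A \emph{stage-$j$ set} is a set $T_j \cup Z$ with
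\[
u_j \in Z \subseteq (D \cup B) \setminus \{u_1, \dots, u_{j-1}\}.
\]
\end{definition}

\begin{lemma}\label{lem:step}
Let $2 \leq j \leq L$. Then $T_j \subseteq T_{j-1}$. Moreover, suppose a tuple lies in $T_{j-1} \setminus T_j$ or is critical at stage $j$. Then it has $u_j$ as an entry or is critical at stage $j - 1$.
\end{lemma}
\begin{proof}
Passing to stage $j$ has three effects. The name $u_j$ stops being spare, the children of $s_j$ stop being exposed, and $s_j$ becomes named and exposed. So for each child $c$ of $s_j$, the prefix $\word(c)$ of type (c) is replaced by $(\word(c), u_j)$. The other prefixes are unchanged. Since $u_j$ was spare at stage $j - 1$, we get $T_j \subseteq T_{j-1}$.

A tuple of $T_{j-1}$ without the entry $u_j$ stays in $T_j$ unless its prefix is lost. A lost prefix is $\word(c)$ for a child $c$ of $s_j$. This child is not a leaf, since prefixes of type (a) remain. So the tuple was critical at stage $j - 1$.

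Finally, the only newly exposed node is $s_j$, and $\word(s_j)$ contains $u_j$. This proves the statement about tuples that are critical at stage $j$.
\end{proof}

\subsubsection{Symmetry Argument}
The tuples in $T_j$ do not reveal which child of an exposed node is the first. We use this to find a layout on which the rule never forbids a critical tuple.

\begin{lemma}\label{lem:hide}
There is a layout with the following property. For every $j$, every choice of $u_1, \dots, u_j$, and every stage-$j$ set $Y$ with $u_j \in \MWB(Y)$, the set $\F(Y, u_j)$ contains no tuple that is critical at stage $j$.
\end{lemma}
\begin{proof}
Put $\F(Y, u) = \emptyset$ when $u \notin \MWB(Y)$. A \emph{pattern} specifies $j$, the indices $\sigma_1, \dots, \sigma_j$ with $u_i = b_{i, \sigma_i}$, the set $Z \cap D$, and the set of pairs $(i, m)$ with $b_{i,m} \in Z$. There are at most $L r^L 2^{(2L+1)r}$ patterns. A pattern and a layout together determine $Y$ and $u_j$.

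Fix a pattern. For each exposed non-leaf $w$, we may cyclically shift the $d$ subtrees below $w$, carrying the names along and keeping the order of children inside each subtree. If this gives $s_i$ a new name for some $i < j$, we record that name as $b_{i, \sigma_i}$. Every choice of shifts is then a bijection on the set of layouts.

The shifts do not move $u_j$ or any spare name, so they preserve $Z$. They also preserve the set of prefixes. Indeed, the prefixes lying within one shifted subtree move with it, and the prefixes containing $\name(w)$ are
\[
(\word(c), \name(w)) \qquad \text{for \emph{all} children $c$ of $w$}.
\]
Here the first child contributes a prefix of type (c) and the others contribute prefixes of type (b). Hence the shifts preserve $Y$ and $\F(Y, u_j)$.

Now fix a layout and choose the shifts independently and uniformly. Let $t$ be a tuple in $\F(Y, u_j)$. Its first entry names a leaf below at most one exposed non-leaf $w$, and $w$ does not depend on the shifts. For $t$ to be critical, such a $w$ must exist, and this entry must land in the subtree of the first child of $w$. This has probability at most $1/d$.

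A shifted uniform layout is uniform. So a uniform layout violates the lemma for a given pattern with probability at most $k/d$. Summing over patterns gives at most $kL r^L 2^{(2L+1)r}/d = kL/r < 1$.
\end{proof}

\subsubsection{Doubling Argument}
At stage $L$ only the root is exposed, and $e = \word(s_L) = (u_1, \dots, u_L)$ belongs to $T_L$.

\begin{lemma}\label{lem:double}
At stage $L$, let $W$ consist of dummies, spare names and tuples of $T_L - e$. If the vector $e$ is a linear combination of $W$, then $|W| \geq 2^{L-1} - 1 \geq r$. This holds over any field.
\end{lemma}
\begin{proof}
Identify a prefix with the sum of its entries, and project onto the coordinates that are names of nodes. Dummies and spare names vanish, and each tuple of $T_L - e$ becomes a prefix of type (a) or (b). After collecting terms, we get a linear relation with nonzero coefficients on a set $R$ of prefixes, where $\word(s_L) \in R$ and $|R| \leq |W| + 1$. No name can occur in exactly one member of $R$.

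Assign to each node a prefix, working down from the root. Let $\own(s_L) = \word(s_L)$, and for a child $c$ of $w$ let
\[
\own(c) =
\begin{cases}
\own(w) & \text{if $c$ is the first child of $w$,} \\
(\word(c), \name(w)) & \text{otherwise.}
\end{cases}
\]
By induction, $\own(c)$ begins with $\word(c)$. If $w$ is not a leaf, the prefixes containing $\name(w)$ are exactly $\own(w)$ and the prefixes $\own(c)$ for the non-first children $c$ of $w$.

Call a node $w$ \emph{marked} if $\own(w) \in R$. The root is marked. If a non-leaf $w$ is marked, then so is its first child. Since $\name(w)$ occurs in a second member of $R$, some other child is marked as well. Hence at least $2^{L-1}$ leaves are marked. Their prefixes begin with different names, so $|R| \geq 2^{L-1}$.
\end{proof}

\subsubsection{The Adversary's Play}
The three lemmas above supply everything the adversary needs.

\begin{theorem}\label{thm:main}
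For every $r \geq 2$, the matroid $\M_r$ has rank $r$ and is representable over $\mathbb{Q}$. If an algorithm has Strong or Mixed Forbidden Sets of size $k$ on $\M_r$ with the weights above, then
\[
k \geq \frac{r}{\lfloor \log r \rfloor + 2}.
\]
\end{theorem}
\begin{proof}
The first sentence is immediate from the definition. Suppose that the algorithm obeys a rule of size $k$ with $kL < r$, and take the layout of Lemma \ref{lem:hide}. As long as at most $L$ claims have been made, $|P| + |Q| \leq kL < r$. The adversary plays stages $j = 1, \dots, L$, claiming only $u_j$ in stage $j$, so that afterwards
\begin{enumerate}
\item[(i)] $Y + u_j$ is a stage-$j$ set, and $Y$ contains all $D_i$ and $B_i$ with $i > j$;
\item[(ii)] $P$ contains no tuple that is critical at stage $j$.
\end{enumerate}

\emph{Choosing $u_j$.} For $j = 1$, choose any $u_1 \in B_1$ and remove everything outside $T_1 \cup D \cup B$. Nothing is blocked yet.

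For $j \geq 2$, choose $u_j \in B_j$ that is neither in $P$ nor an entry of a tuple in $P$. This is possible because each member of $P$ excludes at most one of the $r$ names in $B_j$. By Lemma \ref{lem:step} and (ii) for stage $j - 1$, the set $P$ contains no tuple of $T_{j-1} \setminus T_j$ and no tuple that is critical at stage $j$. No tuple lies in $\MWB(Y)$, because $D_{L+1} \subseteq Y$ is a basis of heavier elements. So the tuples of $T_{j-1} \setminus T_j$ are free, and the adversary removes them.

\emph{Claiming $u_j$.} The elements of $Y$ heavier than $u_j$ are unit vectors different from $u_j$, and they include the basis $D_j$. By Lemma \ref{lem:room}, the adversary can remove some of them and then claim $u_j$. The claim is made from a stage-$j$ set, so by Lemma \ref{lem:hide} it adds no critical tuple to $P$. This gives (i) and (ii).

\emph{Claiming $e$.} After stage $L$, the tuple $e$ lies in $Y$. It is critical, so $e \notin P$. The elements of $Y$ heavier than $e$ include the basis $D_{L+1}$. By Lemma \ref{lem:double}, no set of fewer than $r$ of them spans $e$. So Lemma \ref{lem:room} lets the adversary claim $e$.

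The claimed elements $u_1, \dots, u_L$ and $e = u_1 + \dots + u_L$ are dependent. This contradicts Lemma \ref{lem:game}.
\end{proof}

\subsection{Ordinary Forbidden Sets on the Tuple Matroid}
Ordinary Forbidden Sets do far better on $\M_r$. We use the idea behind the algorithm of \cite{STV} for sparse vectors, with one extra forbidden element for the truncation.

\begin{proposition}\label{prop:separation}
Given the vectors that define $\M_r$, there is an algorithm with ordinary Forbidden Sets of size $\lfloor \log r \rfloor + 3$ on $\M_r$, for all weights.
\end{proposition}
\begin{proof}
For each $X$, assign distinct coordinates $\phi_X(y)$ to the vectors $y \in \MWB(X)$ so that $y$ is nonzero at $\phi_X(y)$. A nonzero term of a nonzero maximal minor gives such an assignment. Let $\F(X, Y, u)$ consist of those $y \in \MWB(X)$ for which $u$ is nonzero at $\phi_X(y)$ or $\pos(X, y) = \pos(Y, u)$. Every vector has at most $L$ nonzero coordinates, so this set has at most $L + 1$ elements.

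Accept only when forced. The accepted elements arrive at distinct positions, so there are at most $r$ of them. Each accepted $y$ is nonzero at $\phi_{Y_y}(y)$, where all later accepted vectors vanish. So they are linearly independent.
\end{proof}

\subsection{Binary Matroids}
Truncation does not preserve representability over $\mathbb{F}_2$. A random projection can replace it at the cost of a few logarithms.

\begin{theorem}\label{thm:binary}
For all large $r$, the matroid of all nonzero vectors of $\mathbb{F}_2^r$ has weights for which Strong Forbidden Sets must have size $\Omega(r/\log^6 r)$.
\end{theorem}
\begin{proof}
Repeat the construction of Section \ref{sec:main} over $\mathbb{F}_2$, with a parameter $q \geq 2$ in place of $r$. Use $L = \lfloor \log q \rfloor + 2$ and $d = q^{L+1}$, with no dummies and no truncation. The number $n$ of vectors satisfies $\log n = O(L^2 \log d) = O(L^4)$.

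There are at most $(n+1)^{qL}$ sums of at most $qL$ of these vectors. A uniformly random linear map to $\mathbb{F}_2^r$ sends a given nonzero sum to zero with probability $2^{-r}$. So if $qL \log(n+1) < r$, some linear map preserves the rank of every set of at most $qL$ elements. We can meet this condition with $q = \Theta(r/\log^5 r)$. Identify the elements with their images, and give the other vectors of $\mathbb{F}_2^r$ arbitrary distinct weights.

Suppose there are Strong Forbidden Sets of size $k$ with $kL < q$. Now $Q$ is always empty, so every element outside $P$ is free. The adversary plays as in Theorem \ref{thm:main} but omits the removals of Lemma \ref{lem:room}. At stage $j$ we then have $Z = B \setminus \{u_1, \dots, u_{j-1}\}$. This set is independent because $|B| = qL$, and it is heavier than all tuples. So $u_j$ can be claimed at once. Only $Lq^L$ patterns are needed in Lemma \ref{lem:hide}, and $kLq^L/d < 1$, so its proof still applies.

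After stage $L$, the adversary removes everything outside $P + e$. Since $|P| < q$, Lemma \ref{lem:double} shows that $P$ does not span $e$. So $e$ can be claimed, which contradicts Lemma \ref{lem:game}. Hence $k \geq q/L = \Omega(r/\log^6 r)$.
\end{proof}

\subsection{A Matching Upper Bound for Mixed Forbidden Sets}
Our adversary makes about $\log r$ claims. We now show that a small rule can defeat any adversary that makes substantially fewer.

\begin{lemma}\label{lem:short}
For every matroid and every $m \geq 2$, there are sets $\F(Y, u)$ of size at most $m2^{m-1}$ such that, for any choice of $\J$, no play claims all elements of a circuit of size at most $m$.
\end{lemma}
\begin{proof}
For $1 \leq i < m$, consider the subsets of $Y - u$ that span $u$ and have at most $m2^{i-1}$ elements. Let $\F_i(Y, u)$ be one whose lightest element is as heavy as possible, or $\emptyset$ if there is none. Put $\F(Y, u) = \bigcup_i \F_i(Y, u)$.

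Suppose a circuit $u_1, \dots, u_c$ with $c \leq m$ is claimed in this order, from the sets $Y_1, \dots, Y_c$. Loops cannot be claimed, so $c \geq 2$. Let $u_t$ be the lightest of $u_2, \dots, u_c$. For $i < t$ put $W_i = \F_i(Y_i, u_i)$, and for $i \leq t$ put
\[
C_i = W_1 \cup \dots \cup W_{i-1} \cup \{u_{i+1}, \dots, u_c\}.
\]
Elements of $P$ are never removed, so $C_i \subseteq Y_i - u_i$. Also $|C_i| \leq m(2^{i-1} - 1) + m = m2^{i-1}$.

We show by induction on $i < t$ that $W_i$ spans $u_i$ and has no element lighter than $u_t$. Assume this for all smaller indices. Then $C_i$ has no element lighter than $u_t$. It spans the rest of the circuit, and hence spans $u_i$. So $C_i$ competes in the choice of $W_i$, which proves the statement for $i$.

In the same way, $C_t \subseteq Y_t - u_t$ spans $u_t$ and consists of heavier elements. This contradicts $u_t \in \MWB(Y_t)$.
\end{proof}

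Forbidden positions can keep the number of claims small, and this closes the gap.

\begin{theorem}\label{thm:tight}
The least $k$ such that every weighted matroid of rank $r$ has an algorithm with Mixed Forbidden Sets of size $k$ is $(1 + o(1))\,r/\log r$ as $r \to \infty$. In particular, ordinary Forbidden Sets of this size always exist.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:main}. For the upper bound, take $\F$ from Lemma \ref{lem:short}, and let $\J(Y, u)$ consist of the positions congruent to $\pos(Y, u)$ modulo $m$. Different claims then have positions in different residue classes. So there are at most $m$ claims, and by Lemma \ref{lem:short} they are independent.

The rule can be computed from comparisons and independence queries on the arrived elements, and by Lemma \ref{lem:game} an algorithm obeys it. Its size is at most $\lceil r/m \rceil + m2^{m-1}$. For $m = \lfloor \log r - 3 \log\log r \rfloor$, the first term is $(1 + o(1))\,r/\log r$ and the second is at most $r/\log^2 r$.
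\end{proof}

\subsection{Graphic Matroids}
We finish with the class studied in \cite{Park}. Our upper bound splits the vertices into about $\sqrt n$ blocks. One endpoint of an edge is connected within its own block and the other is connected to every block, so the two must meet. The same idea underlies the grid construction for mutual exclusion in \cite{Maekawa}.

\begin{theorem}\label{thm:graphic}
Consider a graph on a known set of $n$ vertices, possibly with parallel edges, whose edges reveal their endpoints on arrival. There is an algorithm with Strong Forbidden Sets of size at most $4\sqrt{2n} + 2$ on its graphic matroid.
\end{theorem}
\begin{proof}
Ignore loops. Let $b = \lceil \sqrt{n/2} \rceil$, and split the vertices into $\lceil n/b \rceil$ blocks of size at most $b$. For each endpoint $x$ of $u$, put the following edges of $Y - u$ into $\F(Y, u)$, whenever they exist:
\begin{enumerate}
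\item for each block, the heaviest edge from $x$ to that block;
\item for each $z \neq x$ in the block of $x$, a two-edge path from $x$ to $z$ whose lighter edge is as heavy as possible.
\end{enumerate}
The size is at most $2(\lceil n/b \rceil + 2(b - 1)) \leq 4\sqrt{2n} + 2$.

Suppose a play claims a cycle, and let $e = xy$ be the edge of the cycle claimed last. Let $g$ and $h$ be the other edges of the cycle at $x$ and $y$, where possibly $g = h$. By symmetry, assume $g$ was claimed no later than $h$.

When $h$ was claimed, $e$ joined $y$ to the block of $x$. So item (1) added to $P$ an edge $f = yz$ with $z$ in that block and $v(f) \geq v(e)$. If $z \neq x$, then $e$ and $f$ formed a path from $x$ to $z$ just after $g$ was removed. So item (2) added to $P$ a path from $x$ to $z$ with both weights at least $v(e)$.

In both cases, $P$ connects $x$ to $y$ by edges of weight at least $v(e)$. None of them is $e$, since $e$ was removed later. Hence $e \notin \MWB(Y)$ when it was claimed, a contradiction. Lemma \ref{lem:game} completes the proof.
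\end{proof}

Park's conjecture about size $1$ holds on the same graph that he used for Strong Forbidden Sets.

\begin{theorem}\label{thm:one}
Let $T = \{x, y, z\}$ be a triangle whose lightest edge is $z$. Add a parallel copy $w'$ of each $w \in T$, heavier than all edges of $T$. No algorithm has ordinary Forbidden Sets of size $1$ on this graph.
\end{theorem}
\begin{proof}
Suppose there is one. Write $(S \mid a, b, \dots)$ for an execution with sample $S$ whose next arrivals are $a, b, \dots$. The first arrival after the sample must be accepted if it is improving. All arrivals listed below are improving.

For $w \in \{x, y\}$, the execution $(T - w \mid w, w')$ accepts $w$ and so must reject $w'$. Hence $\F(T, T + w', w') = \{w\}$. The set $\F(T, T + z', z')$ misses $x$ or $y$. We have not assumed an order between these two edges, so we may suppose that it misses $x$. With $X = \{y, z\}$, we obtain
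\begin{equation}\label{eq:first}
x \notin \F(T, T + w', w') \qquad \text{for both } w \in X.
\end{equation}
For $w \in X$, the execution $(X - w \mid w, x, w')$ accepts $w$ and must reject $w'$. By \eqref{eq:first}, this forces
\begin{equation}\label{eq:second}
\F(X, T + w', w') = \{w\} \qquad \text{for both } w \in X.
\end{equation}

Choose $w \in X \setminus \F(X, T, x)$, and let $a$ be the other edge of $X$. In the execution $(\{a\} \mid w, x, a')$, the edge $w$ is accepted because it comes first. The edge $x$ is accepted by the choice of $w$, and $a'$ is accepted by \eqref{eq:first} and \eqref{eq:second} applied to $a$. These three edges form a cycle, a contradiction.
\end{proof}

\section{Conclusion}
In the worst case, the size of Strong Forbidden Sets in rank $r$ lies between $r/(\log r + 2)$ and $r$. Applied to Strong Forbidden Sets, the bound of \cite{STV} can therefore certify an acceptance probability of only $O(\log r / r)$ on general matroids, although $1/e$ is attainable by other means.

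We have not closed the remaining logarithmic gap. Theorem \ref{thm:tight} shows that a lower bound of larger order would need an argument that fails once positions may be forbidden. We also have not determined the worst-case size of ordinary Forbidden Sets, or that of Strong Forbidden Sets on graphs.

\begin{thebibliography}{99}
\bibitem{ABHHMS} H.~Abdi, K.~Banihashem, M.~Hajiaghayi, Z.~Huang, D.~Mittal, and S.~Singla. As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet. arXiv:2611.08869, 2026.

\bibitem{AKKO} D.~Abdolazimi, A.~R. Karlin, N.~Klein, and S.~Oveis Gharan. Matroid partition property and the secretary problem. arXiv:2111.12436, 2021.

\bibitem{BIKK} M.~Babaioff, N.~Immorlica, D.~Kempe, and R.~Kleinberg. A knapsack secretary problem with applications. In \emph{APPROX}, 2007.

\bibitem{BIK} M.~Babaioff, N.~Immorlica, and R.~Kleinberg. Matroids, secretary problems, and online mechanisms. In \emph{SODA}, 2007.

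\bibitem{BBSW} M.~Bahrani, H.~Beyhaghi, S.~Singla, and S.~M. Weinberg. Formal barriers to simple algorithms for the matroid secretary problem. arXiv:2111.04114, 2021.

\bibitem{BP} M.~Bednarska and O.~Pikhurko. Biased positional games on matroids. \emph{European Journal of Combinatorics}, 26:271--285, 2005.

\bibitem{BLSV} K.~B\'erczi, V.~Livanos, J.~A. Soto, and V.~Verdugo. Matroid secretary via labeling schemes. arXiv:2411.12069, 2024.

\bibitem{Dynkin} E.~B. Dynkin. The optimum choice of the instant for stopping a Markov process. \emph{Soviet Mathematics Doklady}, 4:627--629, 1963.

\bibitem{Huang} Z.~Huang. Settling the matroid secretary problem. arXiv:2609.30421, 2026.

\bibitem{Maekawa} M.~Maekawa. A $\sqrt{N}$ algorithm for mutual exclusion in decentralized systems. \emph{ACM Transactions on Computer Systems}, 3:145--159, 1985.

\bibitem{Park} S.~Park. Extension of simple algorithms to the matroid secretary problem. arXiv:2211.02755, 2022.

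\bibitem{Singla} S.~Singla. The matroid secretary conjecture is true. arXiv:2609.14555, 2026.

\bibitem{STV} J.~A. Soto, A.~Turkieltaub, and V.~Verdugo. Strong algorithms for the ordinal matroid secretary problem. \emph{Mathematics of Operations Research}, 46:642--673, 2021.
\end{thebibliography}

\end{document}
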